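# A distributed heavy-ball algorithm with biased gradient tables and optimal acceleration under unknown sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Accelerated variance-reduced methods weight each sample by its exact sampling probability. In this paper, we ask whether this is needed when a gradient table is combined with gradient tracking and heavy-ball momentum. We show that it is not: a bias of the right sign is what makes the momentum accelerate. Consider a strongly convex average of smooth convex functions with condition number $Q$, at most $P$ samples per node, and a network with spectral gap $1-\sigma$. If the correction term of SAGA is over-weighted by a constant factor, a single-loop method converges in $O((\tau+\sqrt{\tau Q})\log(1/\epsilon))$ iterations, where $\tau=\max\{P,2/(1-\sigma)\}$. Each iteration uses one sample per node and one communication round. The sampling probabilities need only be at least a constant fraction of the uniform ones. They may be unknown, correlated across nodes, and subject to adversarial drift. The order is optimal whenever $1/(1-\sigma)\le\max\{P,Q\}$. On quadratics, a second biased estimator keeps this order even if an adversary resets the probabilities, within constant factors of uniform, at every iteration.

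**Key words:** Distributed optimization; Heavy-ball momentum; Gradient tracking; Biased gradient estimator; Unknown sampling

## 1 Introduction

Many learning and estimation tasks ask $m$ nodes of an undirected network to solve

$$\mathrm{P0}:\quad \min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1{p_i}\sum_{h=1}^{p_i}f_i^h(x),$$

where only node $i$ can evaluate the functions $f_i^h$. The usual theory lets every node draw exactly one uniform sample per iteration. This fails when nodes compute at unknown speeds, or when some records are available more often than others.

### 1.1 Literature review

Gradient tracking (Xu et al., 2015; Nedić et al., 2017) was combined with heavy-ball momentum by Xin and Khan (2020). Xin et al. (2020) combined it with the SAGA table of Defazio et al. (2014) to obtain GT-SAGA. Sun et al. (2021) used all three ingredients. They proved linear convergence for a small momentum and left acceleration open.

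Accelerated rates are known for other constructions. Single-machine examples are those of Allen-Zhu (2018), Lan and Zhou (2018a, 2018b), and Zhou et al. (2019). On networks, ADFS (Hendrikx et al., 2021) uses a dual oracle, and DVR (Hendrikx et al., 2020) uses an outer Catalyst loop. Acc-VR-EXTRA and Acc-VR-DIGing (Li H et al., 2022) use repeated full gradients. These four methods assume strongly convex local functions. Liu et al. (2024) need only global strong convexity, using full gradients and multi-step consensus. For exact gradients, Song et al. (2024) made gradient tracking optimal through random snapshots and loopless Chebyshev acceleration. All these guarantees assume a prescribed sampling law.

SAG (Schmidt et al., 2017) and related aggregated methods tolerate irregular sampling, but the bounds known to us in that setting are at least linear in the condition number (Ying et al., 2025; Zhu et al., 2026). There are two generic remedies. Waiting for all samples before each accelerated step costs at least $P\sqrt Q$ iterations. Wrapping a tolerant method in Catalyst (Lin et al., 2015) adds an inner loop and logarithmic factors.

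We borrow several ideas. The weight of the SAGA correction was varied, without heavy-ball acceleration, by Driggs et al. (2022) and Morin and Giselsson (2022). Viewing a table as a family of averaged affine minorants comes from MISO-Prox (Lin et al., 2015). Gradient differences are a known source of damping (Attouch et al., 2022). The adapt-then-combine order and its primal–dual reading are also standard (Li Z et al., 2019).

### 1.2 Motivations and contributions

The analysis of Sun et al. (2021) starts from unbiasedness of the estimator. Taken at face value, however, the indices in their Algorithm 1 define a biased estimator: the sampled table entry is first refreshed at the previous iterate and only then used in the correction. This is presumably a slip, but it raises a question. Does the heavy-ball term need an unbiased estimator, or is it better served by a biased one? Our answer has three parts.

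1. Over-weighting the SAGA correction gives full acceleration. The weight has to satisfy an inequality rather than an identity, so the sampling probabilities need not be known (Theorem 1). To our knowledge, this is the first optimal-order rate under unknown, drifting probabilities, even for $m=1$.

2. The same theorem gives the network term $\sqrt{Q/(1-\sigma)}$ with the ordinary tracker. It needs no Chebyshev step, no repeated full gradient, no local strong convexity, and no extra logarithm.

3. The face-value estimator of Sun et al. does not accelerate for any step-size and momentum (Proposition 2). Once its correction is amplified, it accelerates on quadratics against a sampler that changes adversarially at every iteration (Theorem 2).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=\langle x,Hx\rangle$. Network variables without a node index are stacked in $\mathbb R^{mn}$, on which $m\times m$ matrices act blockwise. We write $J=\frac1m\mathbf 1_m\mathbf 1_m^{\mathrm T}$ and $\hat x=(I-J)x$. The pseudoinverse of $\Lambda$ is $\Lambda^+$.

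## 2 Problem formulation and algorithm development

### 2.1 Distributed optimization problem

**Assumption 1** The global function $f$ is $\mu$-strongly convex, with minimizer $\tilde x^*$.

**Assumption 2** Each $f_i^h$ is convex and has an $L$-Lipschitz gradient.

**Assumption 3** The weight matrix $W$ of the undirected network is doubly stochastic, and $\sigma=\|W-J\|<1$.

Set
$$Q=L/\mu,\qquad P=\max_i p_i,\qquad \tau=\max\{P,\,2/(1-\sigma)\}\ge2 .$$

At iteration $k$, node $i$ receives an index $t_k^i\in\{1,\dots,p_i\}$ or receives nothing. Let $\mathcal F_k$ be the history before these draws, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $q_k^{i,h}=\mathbb P(t_k^i=h\mid\mathcal F_k)$.

**Assumption 4** For a known $a\in(0,1]$, we have $q_k^{i,h}\ge a/p_i$ for all $i,h,k$.

Each of the two theorems uses one further condition, again for all $i,h,k$:

$$q_{k+1}^{i,h}\le\Big(1+\frac a{4\tau}\Big)q_k^{i,h},\tag{1a}$$

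$$q_k^{i,h}\le\frac1{ap_i}.\tag{1b}$$

**Remark 1** The probabilities may depend on all past iterates, and the draws of different nodes may be arbitrarily dependent. Condition (1a) holds for every fixed law. It also lets a probability double within $O(\tau/a)$ iterations. When $\tau=p_i$, a sample of probability about $a/p_i$ is seen only $O(1)$ times on average in that period, so frequencies give no accurate estimate. Convexity of the components is an assumption that Sun et al. (2021) do not make.

### 2.2 Algorithm development

The nodes mix with the lazy symmetrized matrix
$$A=\tfrac12I+\tfrac14(W+W^{\mathrm T}),$$
which uses the same edges as $W$. Node $i$ stores a table $s^{i,1},\dots,s^{i,p_i}$ and its average $z^i$.

---

**Algorithm 1** The proposed algorithm at node $i$

**Initialization:** $x_{-1}^i=x_0^i=\tilde x_0$, common to all nodes; $s_0^{i,h}=\nabla f_i^h(\tilde x_0)$; $z_0^i=\nabla f_i(\tilde x_0)$; $y_{-1}^i=g_{-1}^i=0$.

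**For** $k=0,1,2,\dots$:

1. Receive $t=t_k^i$ and apply the chosen rule. If no sample arrives, set $\nu_k^i=\zeta_k^i=0$.
   - Rule A: $\ \nu_k^i=\nabla f_i^t(x_k^i)-s_k^{i,t}$ and $\zeta_k^i=c\,\nu_k^i$.
   - Rule B: $\ \nu_k^i=\nabla f_i^t(x_{k-1}^i)-s_k^{i,t}$ and $\zeta_k^i=c\,[\nabla f_i^t(x_k^i)-\nabla f_i^t(x_{k-1}^i)]$.
2. Set $s_{k+1}^{i,t}=s_k^{i,t}+(p_i/\tau)\nu_k^i$, keep the other entries, and set $z_{k+1}^i=z_k^i+\nu_k^i/\tau$.
3. Set $g_k^i=z_{k+1}^i+\zeta_k^i$.
4. Set $y_k^i=\sum_jA_{ij}y_{k-1}^j+g_k^i-g_{k-1}^i$.
5. Set $x_{k+1}^i=\sum_jA_{ij}\,[x_k^j+\beta(x_k^j-x_{k-1}^j)-\alpha y_k^j]$.

---

The vector $y_k^j$ travels with the message of step 5, so an iteration takes one communication round.

If $p_i=\tau$, step 2 is the usual overwrite. Rule A is then SAG for $c=0$ and SAGA for $c=1-1/\tau$, while rule B with $c=1$ is the face-value estimator of Sun et al. (2021). Apart from the weight $c$, Algorithm 1 differs from theirs in two ways. It mixes with $A$ after the heavy-ball step, and it damps the table update at nodes with $p_i<\tau$.

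## 3 Convergence analysis of the proposed algorithm

Let Assumptions 1–4 hold throughout this section. In stacked form, $y_0=g_0$ and

$$x_{k+1}=A\,[x_k+\beta(x_k-x_{k-1})-\alpha y_k],\tag{2a}$$

$$y_{k+1}=Ay_k+g_{k+1}-g_k.\tag{2b}$$

Both parameter choices below satisfy

$$\beta=1-2\lambda,\qquad 0<\alpha\le\frac1{12\tau L},\qquad 0<\lambda\le\frac1{4\tau},\qquad \lambda^2\le\frac{\alpha\mu}{64},\tag{3}$$

and we assume (3) from now on. In particular, $\lambda\le1/8$ and $\beta\ge3/4$.

### 3.1 Preliminaries

Let $\Lambda=I-A$. It vanishes on consensus vectors, and its other eigenvalues lie in $[(1-\sigma)/2,(1+\sigma)/2]\subset[1/\tau,1)$. Hence $0\prec A\preceq I$, and $K=A^{-1}-I$ satisfies $AK=\Lambda$ and $K\succeq\Lambda$.

Put $x^*=\mathbf 1_m\otimes\tilde x^*$ and $F(x)=\sum_if_i(x^i)$, so that $J\nabla F(x^*)=0$. Define
$$B(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle,$$
$$e_k=x_k-x^*,\quad u_k=x_k-x_{k-1},\quad r_k=(1-\lambda)u_k+\lambda e_k,\quad v_k=\beta u_k+\lambda e_k .$$

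For the analysis only, we attach an affine function $\ell_k^{i,h}$ to each table entry. Initially it is the tangent of $f_i^h$ at $\tilde x_0$. When $h$ is drawn, it is replaced by
$$(1-p_i/\tau)\,\ell_k^{i,h}+(p_i/\tau)\,T,$$
where $T$ is the tangent of $f_i^h$ at $x_k^i$ (rule A) or at $x_{k-1}^i$ (rule B). By induction, $\ell_k^{i,h}$ has slope $s_k^{i,h}$, and the gap $D_k^{i,h}=f_i^h-\ell_k^{i,h}$ is nonnegative, convex, and $L$-smooth. Let
$$\ell_k(x)=\sum_{i,h}\frac{\ell_k^{i,h}(x^i)}{p_i},\qquad U_k=F-\ell_k,\qquad G_k(x)=\sum_{i,h}q_k^{i,h}D_k^{i,h}(x^i).$$
Then $\nabla\ell_k=z_k$ and $G_k\ge aU_k\ge0$. Finally, let
$$\Gamma_k=U_k(x^*),\qquad S_k=\sum_iD_k^{i,t_k^i}(x_k^i),\qquad N_k=\|\nu_k\|+\|\zeta_k\|,$$
where a node without a sample contributes zero to $S_k$. Thus $\mathbb E_kS_k=G_k(x_k)$.

**Remark 2** Under rule A, $z_k+\mathbb E_k\zeta_k$ is the gradient of $\ell_k+cG_k$ at $x_k$. For $c>1/a$, this convex function lies above $F$, whatever the probabilities are. A table update lowers it at the current point, and this decrease will absorb the sampling noise.

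**Lemma 1** If $D\ge0$ is $L$-smooth, then
$$\|\nabla D(x)\|^2\le2LD(x),\quad |\langle\nabla D(x),u\rangle|\le\tfrac12D(x)+L\|u\|^2,\quad D(x+u)\le2D(x)+L\|u\|^2.$$
If $D\ge0$ is quadratic with Hessian $H$, then for every $\eta>0$,
$$D(x+u)\le(1+\eta)D(x)+\tfrac12(1+\eta^{-1})\|u\|_H^2 .$$

**Proof** The first bound follows from $0\le D(x-\nabla D(x)/L)\le D(x)-\|\nabla D(x)\|^2/(2L)$. The next two follow from it by Young's inequality and smoothness. In the quadratic case, nonnegativity of $t\mapsto D(x+tu)$ gives $\langle\nabla D(x),u\rangle^2\le2D(x)\|u\|_H^2$, and Young's inequality applies again. □

**Lemma 2** Let $w_k=g_k-y_k$, $d_k=z_k-w_k$, and $Y_k=\|d_k\|_{\Lambda^+}^2$. Then
$$w_{k+1}=w_k+\Lambda y_k,\qquad Jw_k=0,\qquad y_k=d_k+\nu_k/\tau+\zeta_k,$$
and
$$Y_{k+1}\le Y_k-\|\hat d_k\|^2+N_k^2.\tag{4}$$

**Proof** The three identities follow from (2b), $w_0=0$, and steps 2 and 3. They give $d_{k+1}=A(d_k+\nu_k/\tau)-\Lambda\zeta_k$. Therefore
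$$\hat d_{k+1}=(I-\Lambda)\hat d_k+\Lambda\psi,\qquad \psi=\Lambda^+A\nu_k/\tau-\hat\zeta_k .$$
Since $\|\Lambda^+\|\le\tau$, we have $\|\psi\|\le N_k$. In an eigen-coordinate of $\Lambda$ with eigenvalue $\omega\in(0,1)$, convexity gives
$$[(1-\omega)d+\omega\psi]^2/\omega\le d^2/\omega-d^2+\psi^2.$$
Summing over these coordinates yields (4). □

### 3.2 Auxiliary results

We follow the energy
$$\mathcal E_k=\frac{\|r_k\|^2}{2\alpha}+M_k+6\alpha Y_k,\qquad M_k=\ell_k(x_k)-F(x^*)-\langle w_k,x_k\rangle+\frac{\|x_k\|_K^2}{2\alpha}.$$
It is $\mathcal F_k$-measurable. The next two lemmas hold on every sample path and for both rules.

**Lemma 3** For all $k\ge0$,
$$\mathcal E_{k+1}\le(1-\lambda)\mathcal E_k+\frac{\lambda^3}{\alpha}\|e_k\|^2+Z_k,\tag{5}$$
where
$$Z_k=-\langle\zeta_k,v_k\rangle+S_k/\tau+10\alpha N_k^2-\lambda\Gamma_{k+1}.$$

**Proof** Consider the convex function
$$\varphi(x)=\ell_{k+1}(x)-F(x^*)-\langle w_k,x\rangle+\|x\|_K^2/(2\alpha),$$
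and let
$$b=\alpha\nabla\varphi(x_{k+1})=\alpha(d_k+\nu_k/\tau)+Kx_{k+1}.$$
Multiplying (2a) by $A^{-1}=I+K$ gives $u_{k+1}=\beta u_k-\alpha\zeta_k-b$. Since $r_{k+1}=u_{k+1}+\lambda e_k$, we get $r_{k+1}+b=v_k-\alpha\zeta_k$. Hence
$$\frac{\|r_{k+1}\|^2}{2\alpha}+\langle\nabla\varphi(x_{k+1}),r_{k+1}\rangle+\frac{\|b\|^2}{2\alpha}=\frac{\|v_k\|^2}{2\alpha}-\langle\zeta_k,v_k\rangle+\frac\alpha2\|\zeta_k\|^2.\tag{6}$$

By convexity and the definition of $r_{k+1}$,
$$\langle\nabla\varphi(x_{k+1}),r_{k+1}\rangle\ge\varphi(x_{k+1})-(1-\lambda)\varphi(x_k)-\lambda\varphi(x^*).\tag{7}$$
By Lemma 2, $\varphi(x_{k+1})=M_{k+1}+\langle\Lambda y_k,x_{k+1}\rangle$ and $\varphi(x^*)=-\Gamma_{k+1}$. Tangents lie below their functions, so $\varphi(x_k)\le M_k+S_k/\tau$.

Let $X=\|\hat d_k\|+N_k$. Then $\|\hat y_k\|\le X$. Applying $I-J$ to the definition of $b$ gives $\|Kx_{k+1}\|\le\|b\|+\alpha X$. Thus
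$$|\langle\Lambda y_k,x_{k+1}\rangle|=|\langle A\hat y_k,Kx_{k+1}\rangle|\le\frac{\|b\|^2}{2\alpha}+\frac{3\alpha}2X^2\le\frac{\|b\|^2}{2\alpha}+3\alpha\|\hat d_k\|^2+3\alpha N_k^2.\tag{8}$$

With $\lambda'=\lambda/(1-\lambda)\in[\lambda,2\lambda]$, we have $v_k=(1-\lambda')r_k+\lambda'(\lambda e_k)$. Therefore
$$\|v_k\|^2\le(1-\lambda)\|r_k\|^2+2\lambda^3\|e_k\|^2.\tag{9}$$

Finally, $\|\hat d_k\|^2\ge Y_k/\tau\ge2\lambda Y_k$, so (4) gives
$$6\alpha Y_{k+1}+3\alpha\|\hat d_k\|^2\le6\alpha(1-\lambda)Y_k+6\alpha N_k^2.\tag{10}$$
Substitute (7)–(9) into (6) and add (10). Since $S_k\ge0$ and $\frac12+3+6\le10$, we obtain (5). □

**Lemma 4** For all $k\ge0$,
$$\mathcal E_k+3U_k(x_{k-1})\ge\frac14B(x_k)+\frac\mu{32}\|e_k\|^2.\tag{11}$$

**Proof** Evaluate $U_k$, $B$, and their gradients at $x_k$ unless stated otherwise. We have $\nabla F(x^*)-w_k=\nabla U_k-\nabla B+d_k$, and the left side is orthogonal to consensus vectors. Hence
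$$M_k+U_k=B+\langle\nabla U_k-\nabla B+d_k,\hat x_k\rangle+\frac{\|x_k\|_K^2}{2\alpha}.$$
Apply Lemma 1 to $U_k$ and $B$. Use also
$$|\langle d_k,\hat x_k\rangle|\le\alpha Y_k+\frac{\|x_k\|_\Lambda^2}{4\alpha},\qquad \|x_k\|_K^2\ge\|x_k\|_\Lambda^2\ge\frac{\|\hat x_k\|^2}{\tau}.$$
This yields
$$M_k+\frac32U_k+\alpha Y_k\ge\frac B2+\Big(\frac1{4\alpha\tau}-2L\Big)\|\hat x_k\|^2\ge\frac B2+L\|\hat x_k\|^2 .\tag{12}$$
Assumption 1 and Lemma 1 give $\frac\mu2\|Je_k\|^2\le B(Jx_k)\le2B+L\|\hat x_k\|^2$. Since $\hat x_k=\hat e_k$, the right side of (12) is at least $B/4+\mu\|e_k\|^2/16$.

It remains to move $U_k$ to $x_{k-1}$. Since $u_k=(r_k-\lambda e_k)/(1-\lambda)$, Lemma 1 gives
$$\tfrac32U_k(x_k)\le3U_k(x_{k-1})+6L\|r_k\|^2+6L\lambda^2\|e_k\|^2.$$
By (3), $6L\le1/(2\alpha)$ and $6L\lambda^2\le\mu/32$. This proves (11). □

For each rule, we now construct an $\mathcal F_k$-measurable quantity $R_k$ such that
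$$R_k\ge3U_k(x_{k-1}),\qquad R_0\le\Gamma_0,\qquad \mathbb E_k[R_{k+1}+Z_k]\le(1-\lambda)R_k+\frac\lambda8B(x_k).\tag{13}$$

**Lemma 5** Let (1a) hold. Use rule A with
$$c=\frac4a,\qquad\alpha=\frac{a^2}{400\tau L},\qquad\lambda=a\min\Big\{\frac1{5\tau},\frac1{160\sqrt{\tau Q}}\Big\}.\tag{14}$$
Then $R_k=c(1-\lambda)G_k(x_{k-1})+\lambda(c\tau+1)\Gamma_k$ satisfies (13).

**Proof** The first two properties follow from $ca(1-\lambda)\ge3$, $G_0(x_{-1})=0$, and $\lambda(c\tau+1)\le1$.

Under rule A, $(\ell_{k+1}-\ell_k)(x)=(S_k+\langle\nu_k,x-x_k\rangle)/\tau$. Taking $x=x^*$ gives the pathwise identity
$$\langle\nu_k,e_k\rangle=S_k+\tau(\Gamma_{k+1}-\Gamma_k).$$
Write $G=G_k(x_k)$. Since $\mathbb E_k\nu_k=\nabla G_k(x_k)$, convexity gives
$$\mathbb E_k\langle\nu_k,u_k\rangle\ge G-G_k(x_{k-1}).$$
Lemma 1, applied at each node, gives $\mathbb E_k\|\nu_k\|^2\le2LG$. As $1+c\le5/a$, we get $10\alpha\,\mathbb E_kN_k^2\le5G/(4\tau)$. Combining these facts with $\mathbb E_kS_k=G$ and $\beta+\lambda=1-\lambda$,
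$$\mathbb E_k[Z_k+\lambda(c\tau+1)\Gamma_{k+1}]\le-c(1-\lambda)G+\frac{9G}{4\tau}+c\beta G_k(x_{k-1})+\lambda c\tau\Gamma_k.\tag{15}$$

Drawing $h$ multiplies $D_k^{i,h}(x_k^i)$ by $1-p_i/\tau$. By Assumption 4,
$$\mathbb E_kD_{k+1}^{i,h}(x_k^i)\le(1-a/\tau)D_k^{i,h}(x_k^i).$$
The gaps are nonnegative, so (1a) can be applied before taking expectations:
$$\mathbb E_kG_{k+1}(x_k)\le\Big(1+\frac a{4\tau}\Big)\Big(1-\frac a\tau\Big)G\le\Big(1-\frac{3a}{4\tau}\Big)G.\tag{16}$$

Add $c(1-\lambda)$ times (16) to (15). The coefficient of $G$ becomes $[9/4-3(1-\lambda)]/\tau\le0$. The remaining two terms sum to at most $(1-\lambda)R_k$, because $\beta\le(1-\lambda)^2$ and $c\tau\le(1-\lambda)(c\tau+1)$. □

**Lemma 6** Let (1b) hold and let every $f_i^h$ be quadratic. Use rule B with
$$c=\frac{100\tau}{a^4},\qquad\alpha=\frac1{80cL},\qquad\lambda=\min\Big\{\frac a{16c},\frac{\sqrt{\alpha\mu}}8\Big\}.\tag{17}$$
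Then $R_k=(12/a^2)\,U_k(x_{k-1})$ satisfies (13).

**Proof** Clearly $R_k\ge3U_k(x_{k-1})$ and $R_0=0$. Write $U=U_k(x_{k-1})$ and $H=\nabla^2G_k$. Assumption 4 and (1b) give
$$G_k\le U_k/a,\qquad a\nabla^2F\preceq H\preceq\nabla^2F/a.$$
In particular, $\|e_k\|_H^2\le2B(x_k)/a$.

Since $\mathbb E_k\zeta_k=cHu_k$, Young's inequality gives
$$-\mathbb E_k\langle\zeta_k,v_k\rangle\le-c\Big(\beta-\frac14\Big)\|u_k\|_H^2+c\lambda^2\|e_k\|_H^2\le-\frac c2\|u_k\|_H^2+\frac\lambda8B(x_k).\tag{18}$$
Lemma 1 with $\eta=1$ gives $\mathbb E_kS_k\le2U/a+\|u_k\|_H^2$. Also $\mathbb E_k\|\nu_k\|^2\le2LU/a$ and $\mathbb E_k\|\zeta_k\|^2\le c^2L\|u_k\|_H^2$. Using $40\alpha L\le1/\tau$ and $20\alpha Lc^2=c/4$,
$$\mathbb E_k[S_k/\tau+10\alpha N_k^2]\le\frac{3U}{a\tau}+\Big(\frac1\tau+\frac c4\Big)\|u_k\|_H^2.\tag{19}$$

The table is refreshed at $x_{k-1}$, so $\mathbb E_kU_{k+1}(x_{k-1})\le(1-a/\tau)U$. Apply Lemma 1 to $U_{k+1}$, whose Hessian is $\nabla^2F\preceq H/a$, with $\eta=a/(2\tau)$:
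$$\mathbb E_kR_{k+1}\le\Big(1-\frac a{2\tau}\Big)R_k+\frac{24\tau}{a^4}\|u_k\|_H^2.\tag{20}$$

Add (18)–(20) and drop $-\lambda\Gamma_{k+1}\le0$. The coefficient of $\|u_k\|_H^2$ is $-c/4+1/\tau+24\tau/a^4\le0$. Since $3U/(a\tau)=aR_k/(4\tau)$, the coefficient of $R_k$ is $1-a/(4\tau)\le1-\lambda$. □

### 3.3 Main results

**Proposition 1** If (3) and (13) hold, then for all $k\ge0$,
$$\mathbb E\|x_k-x^*\|^2\le C_0\Big(1-\frac\lambda2\Big)^k,\qquad C_0=64Q\|x_0-x^*\|^2+\frac{16\|\nabla F(x_0)\|^2}{\mu L}.\tag{21}$$

**Proof** Let $V_k=\mathcal E_k+R_k$. Lemma 4 gives $V_k\ge B(x_k)/4+\mu\|e_k\|^2/32$. By (3), (5), and (13),
$$\mathbb E_kV_{k+1}\le(1-\lambda)V_k+\frac\lambda8B(x_k)+\frac{\lambda\mu}{64}\|e_k\|^2\le\Big(1-\frac\lambda2\Big)V_k .$$
At $k=0$, we have $r_0=\lambda e_0$, $M_0=B(x_0)$, and $d_0=\nabla F(x_0)$. Both $B(x_0)$ and $\Gamma_0$ are at most $L\|e_0\|^2/2$, and $Y_0\le\tau\|d_0\|^2$. Hence $V_0\le2L\|e_0\|^2+\|\nabla F(x_0)\|^2/(2L)$. Now use $\|e_k\|^2\le32V_k/\mu$. □

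**Theorem 1** Let Assumptions 1–4 and (1a) hold. Run Algorithm 1 with rule A, parameters (14), and $\beta=1-2\lambda$. Then (21) holds, and $\mathbb E\|x_k-x^*\|^2\le\epsilon$ after
$$O\Big(\frac1a\Big[P+\frac1{1-\sigma}+\sqrt{PQ}+\sqrt{\frac Q{1-\sigma}}\,\Big]\log\frac{C_0}\epsilon\Big)$$
iterations.

**Proof** Parameters (14) satisfy (3), so Lemma 5 and Proposition 1 apply. Moreover, $2/\lambda\le(10\tau+320\sqrt{\tau Q})/a$. □

**Theorem 2** Let Assumptions 1–4 and (1b) hold, with quadratic components and no restriction on how fast the probabilities change. Run Algorithm 1 with rule B, parameters (17), and $\beta=1-2\lambda$. Then (21) holds, and $\mathbb E\|x_k-x^*\|^2\le\epsilon$ after
$$O\Big(\Big[\frac\tau{a^5}+\frac{\sqrt{\tau Q}}{a^2}\Big]\log\frac{C_0}\epsilon\Big)$$
iterations.

**Proof** Parameters (17) satisfy (3), so Lemma 6 and Proposition 1 apply. Moreover, $1/\lambda\le16c/a+8\sqrt{80cQ}$. □

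**Remark 3** If every $f_i^h$ is bounded below, the initial pass over the data can be omitted. Start from a zero table and take $\ell_0^{i,h}=\inf f_i^h$. Only the constant $C_0$ changes.

**Remark 4** For $p_i=1$ and $a=1$, Algorithm 1 is deterministic. Theorem 1 then gives a time-invariant gradient-tracking method with complexity $O(\sqrt{Q/(1-\sigma)}\log(C_0/\epsilon))$ whenever $Q\ge1/(1-\sigma)$.

## 4 Sharpness and comparisons

### 4.1 Necessity of over-weighting

Take rule A with the SAGA weight $c=1-1/\tau$, and let $m=P=a=1$. Then $g_k=\nabla f(x_k)$, so Algorithm 1 is the classical heavy-ball method. Its worst-case rate on $L$-smooth, $\mu$-strongly convex functions is no better than $1-O(1/Q)$ for any constant $\alpha$ and $\beta$ (Goujaud et al., 2023). Theorem 1 therefore fails for the unbiased weight.

Rule B with its original weight fails already on quadratics.

**Proposition 2** Use rule B with $c=1$ and uniform sampling, and let $Q\ge12$. For every $\alpha>0$ and $\beta\in[0,1)$, there is $\kappa\in[\mu,L]$ with the following property. If all $f_i^h(x)=\kappa x^2/2$ on $\mathbb R$ and $\tilde x_0\ne0$, then the node average $\bar x_k$ satisfies
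$$\limsup_{k\to\infty}|\mathbb E\bar x_k|^{1/k}\ge1-108/Q.$$
The same holds for the mixing order and matrix used by Sun et al. (2021).

**Proof** Doubly stochastic mixing does not affect averages, so both versions have the same mean recursion. Let $\theta=\alpha\kappa$, $\gamma=1-\beta$, and $\varepsilon=1/\tau\le1/2$. The means $X_k=\mathbb E\bar x_k$ and $T_k=\mathbb E\bar z_k/\kappa$ satisfy
$$T_{k+1}=(1-\varepsilon)T_k+\varepsilon X_{k-1},\qquad X_{k+1}=X_k+(\beta-\theta)(X_k-X_{k-1})-\theta T_{k+1},$$
with $X_{-1}=X_0=T_0$. Hence
$$\sum_{k\ge0}X_k\xi^{-k}=\frac{X_0\xi}{\xi-1}\Big[1-\frac{\theta\xi(\xi-1+\varepsilon)}{\pi(\xi)}\Big],$$
where
$$\pi(\xi)=(\xi-1)(\xi-\beta+\theta)(\xi-1+\varepsilon)+\theta\varepsilon\xi .$$
Neither $1$ nor $1-\varepsilon$ is a root of $\pi$, so every nonzero root is a pole. It suffices to find a root of modulus at least $1-108/Q$. We may assume that the roots $\xi_1,\xi_2,\xi_3$ lie in the open unit disc for every $\kappa\in[\mu,L]$.

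The product of the roots is $(\beta-\theta)(1-\varepsilon)$, so $\alpha L<3$. With $s=\gamma+\theta$, Vieta's formulas also give
$$0<\prod_{i<j}(1-\xi_i\xi_j)=\varepsilon\,[\,s(\varepsilon+(1-\varepsilon)s)-\theta\,].\tag{22}$$
We claim that $\alpha L\le36\gamma$. This is clear if $\gamma\ge1/12$. Otherwise, (22) fails for every $\theta\in[3\gamma,1/4]$. Indeed, there $s\le4\theta/3\le1/3$, so
$$s(\varepsilon+(1-\varepsilon)s)\le s(1+s)/2\le8\theta/9.$$
Since $\alpha\mu<3/Q\le1/4$, the interval $[\alpha\mu,\alpha L]$ avoids these values only if $\alpha L<3\gamma$. This proves the claim.

Now take $\kappa=\mu$. Then
$$\sum_j\frac1{1-\xi_j}=\frac{\pi'(1)}{\pi(1)}=\frac{\gamma+2\theta}\theta\ge\frac Q{36}.$$
Thus some root satisfies $|1-\xi_j|\le108/Q$. □

### 4.2 Comparison with known bounds

Two published lower bounds apply in sufficiently high dimension.

- On one machine, a method whose iterates stay in the span of independently and identically sampled component gradients needs $\Omega((P+\sqrt{PQ})\log(1/\epsilon))$ such gradients (Lan and Zhou, 2018a). If a sample arrives only with probability $a$, each gradient takes $1/a$ iterations on average.
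- There are networks on which every black-box gossip method needs $\Omega(\sqrt{Q/(1-\sigma)}\log(1/\epsilon))$ communication rounds (Scaman et al., 2017).

For fixed $a$ and $1/(1-\sigma)\le\max\{P,Q\}$, Theorem 1 thus has the best order possible for a bound that is independent of $m$.

Table 1 lists the larger of the number of oracle calls per node and the number of communication rounds. Here $\chi=1/(1-\sigma)$, $p=\min_ip_i$, $a$ is fixed, and $\log(1/\epsilon)$ is omitted. The earlier accelerated bounds are taken from Li H et al. (2022, Table 1), with both of their condition numbers set to $Q$.

**Table 1 Complexity comparison**

| Algorithm | Complexity | Sampling law | Strong convexity | Further requirement |
|---|---|---|---|---|
| GT-SAGA | $P+(P/p)Q^2\chi^2$ | Known | Global | None |
| DVR with Catalyst | $\tilde O(P+\sqrt{P\chi Q})$ | Known | Local | Outer loop |
| Acc-VR-DIGing | $P+\sqrt{PQ}+\chi\sqrt Q$ | Known | Local | Full gradients |
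| Acc-VR-EXTRA or -DIGing with Chebyshev steps | $P+\sqrt{PQ}+\sqrt{\chi Q}$ | Known | Local | Full gradients |
| ADFS | $P+\sqrt{PQ}+\sqrt{\chi Q}$ | Known | Local | Dual oracle |
| Theorem 1 | $P+\chi+\sqrt{PQ}+\sqrt{\chi Q}$ | Unknown, drifting | Global | None |

All rows except the first assume convex components. When the law is known and the nodes sample independently, mini-batch methods can balance the two costs separately and can also gain from a large $m$ (Li H et al., 2022; Liu et al., 2024). We do not claim these gains.

## 5 Conclusions

We asked whether heavy-ball gradient tracking needs an unbiased table estimator. The unbiased weight does not give acceleration in general, whereas an over-weighted correction gives the optimal order in both the sample size and the spectral gap, up to an additive term $1/(1-\sigma)$. The over-weighted method needs only a lower bound on the sampling probabilities and a limit on their growth. On quadratics, an amplified same-sample gradient difference replaces the growth limit by an upper bound on the probabilities. Whether this is possible for general convex components remains open.
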